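# Steering large populations through slow control of social networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study opinion dynamics, normalised by in-degree, in which a controller changes the directed edge weights of a social network at a bounded speed $S$. The existing controllability theorem for this model requires a speed that grows with the population size $N$. We show that, when the initial opinions are spread over the whole opinion interval, the relevant scale is instead the in-degree divided by $N$. On a finite time interval, almost all individuals can be made to approximately follow independently prescribed paths if and only if almost all in-degrees are $o(NS)$. The paths need only obey a speed limit that holds on every network.

For sparse enough networks and sufficiently well-populated opinion profiles, we also construct a control that reaches a target consensus exactly, uses no knowledge of the future, and never takes an edge below its initial weight. For independent initial opinions with full support and in-degrees of a common order $k\gg\log N$, the critical speed is of order $k/N$ for every interior target outside the range of opinions that survives in the uncontrolled mean-field dynamics.

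**A controller who can only make gradual changes to a social network must act before the population settles on its own. We show that in a large, sparsely connected population with diverse opinions, very slow changes are enough, because many weak new ties can outweigh a few strong old ones. We determine the order of the required speed on networks with comparable, large in-degrees, and identify the optimal opinion trajectories when control is cheap.**

## 1 Introduction

In the models of opinion formation descended from DeGroot [1] and Hegselmann and Krause [2], each individual moves towards the opinions of their contacts, weighted by an interaction function [3]. Much work asks how such a population can be steered by advertising, leaders or strategic agents; see the review [4]. Nugent, Gomes and Wolfram [5] proposed a control with no direct access to opinions. It alters only the weights of the social network, and only at a finite speed $S$.

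Their main theorem concerns smoothed bounded confidence functions and initial opinions with no gap as large as the interaction range. It gives consensus at any point inside the initial range, provided that $S$ exceeds a bound at least proportional to $N$. The control removes the initial network, and its final switching times depend on the entire future of the system. In their simulations, however, $S=1$ succeeded where the bound asks for about 1200, while a control based only on the present state failed under bounded confidence. They asked how much control is really needed, whether the initial network can be retained, and how much a control must know about the future.

The closest other work is that of Piccoli and Pouradier Duteil [6], who control one influence weight per individual and prove approximate controllability for sufficiently strong controls. Weber, Theisen and Motsch [7] design a static network with a prescribed consensus for linear dynamics. Li, Motsch and Weber [8] enforce consensus under bounded confidence by modifying individuals' velocities. For large populations, Albi, Calzola and Piu [9] control a kinetic model with evolving popularity, and Miller and Su [10] prove existence and finite-agent approximation of optimal graphon controls. To our knowledge, no earlier work determines the speed at which edges must change.

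Our first result assumes that the distribution of initial opinions converges to a measure with full support. For an arbitrary sequence of networks, it characterises when almost every individual can be steered along a separately chosen path: this is possible exactly when the typical in-degree is $o(NS)$ (Theorem 3.1). Larger populations with the same degrees are therefore easier to control.

Our second result concerns exact convergence of every individual. Suppose that $S\le1$, that in-degrees are at most $k$, and that each window of a fixed length below the interaction range contains at least $Ck/S$ opinions. Then any consensus well inside the range covered by these windows can be reached exponentially fast, as can any division into large non-interacting clusters there (Theorem 3.2). The control acts on $O(k/S)$ edges per individual. It still succeeds if the underlying network changes unpredictably.

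For independent opinions with full support we prove a matching lower bound on every network whose in-degrees are of a common order $k\gg\log N$ (Theorem 3.3). It applies to targets outside the limiting range of the uncontrolled mean-field dynamics. When the interaction function is positive, this includes every target except the mean.

These results need many individuals in each part of the opinion range, which the theorem of [5] does not. Our constants are independent of $N$ and of the network, but they are very large.

The proofs use the normalisation by in-degree: adding weight at an exponentially increasing rate has the same effect as removing the older weight. This device is known in the study of data streams as forward decay [11]. Gathering the population on two sides of the target is an idea from [5]. Our feedback is a linear pole placement, and the difficulty is to keep it within the speed bound as the accumulated weight grows. The lower bound uses a standard comparison with mean-field dynamics, in the spirit of [12].

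Section 2 sets out the model. Section 3.1 treats controllability, Section 3.2 constructs the feedback, Section 3.3 bounds the critical speed, and Section 3.4 considers optimal control. Section 4 lists some remaining questions, and Appendix A contains one deferred construction.

## 2 Model Formulation

Let $\Lambda=\{1,\dots,N\}$. Individual $i$ has an opinion $x_i(t)\in[-1,1]$ and gives weight $w_{ij}(t)\in[0,1]$ to individual $j$. We always have $w_{ii}=1$, and $w$ need not be symmetric. The in-degree is $k_i=\sum_jw_{ij}$, and $q_{ij}=w_{ij}/k_i$. Writing $\psi(s)=s\,\phi(|s|)$, the dynamics are

$$\dot x_i=\sum_{j}q_{ij}\,\psi(x_j-x_i),\tag{1a}$$

$$\dot w_{ij}=S\,u_{ij}^2\Big(\frac{1+u_{ij}}2-w_{ij}\Big),\qquad i\ne j,\tag{1b}$$

with measurable controls $u_{ij}(t)\in[-1,1]$. Equation (1b) is the control function used in Sections 3.2 and 3.3 of [5]. The following assumption is in force throughout.

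**Assumption 1.** The interaction function $\phi:[0,2]\to[0,1]$ is Lipschitz with constant $L_\phi$, and $\phi(0)>0$.

Thus $\psi$ is Lipschitz with constant $L=1+2L_\phi$, and

$$|\psi(s)|\le|s|\le2,\qquad |\psi(s)-\phi(0)s|\le L_\phi s^2 .$$

Let $r^*$ be the smallest root of $\phi$, with $r^*=2$ if there is none. The largest opinion cannot increase and the smallest cannot decrease. The same holds within any group that has no interaction with the rest of the population.

We write $k_{\min}$, $\bar k$ and $k_{\max}$ for the smallest, mean and largest in-degree at time $0$. Out-degrees are never restricted.

**Definition 2.1.** A control is *$n$-sparse* if, for every $i$ and $t$, at most $n$ of the values $u_{ij}(t)$ are non-zero. In particular, every control is $N$-sparse.

The right-hand side of (1b) lies in $[-Sw_{ij},S(1-w_{ij})]$. At $u_{ij}=-1,0,1$ it equals $-Sw_{ij}$, $0$, $S(1-w_{ij})$. Hence absolutely continuous weights are produced by a control exactly when

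$$0\le\dot w_{ij}+Sw_{ij}\le S\quad\text{almost everywhere.}\tag{2}$$

We always take the control of least modulus with the same sign as $\dot w_{ij}$, which is a measurable choice. Any evolution possible at one speed is possible at every greater speed.

Let $w_i$ denote the $i$th row of $w$, and let $\|\cdot\|$ be the $\ell^1$ norm. For non-zero vectors $v,v'$, the triangle inequality gives

$$\Big\|\frac{v'}{\|v'\|}-\frac v{\|v\|}\Big\|\le2\min\Big\{1,\frac{\|v'-v\|}{\|v\|}\Big\}.\tag{3}$$

Most of our controls lay a second network over the initial one.

**Definition 2.2.** An *overlay* is an absolutely continuous matrix $y(t)$ with $y(0)=0$ and $0\le\dot y_{ij}+Sy_{ij}\le S$.

**Proposition 2.1.** *If $y$ is an overlay, then the weights*

$$w_{ij}(t)=w_{ij}(0)+\big(1-w_{ij}(0)\big)\,y_{ij}(t)\tag{4}$$

*satisfy (2). Moreover $0\le w_{ij}(t)-w_{ij}(0)\le y_{ij}(t)$ and $\|w_i(t)-y_i(t)\|\le k_i(0)$.*

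*Proof.* The definition gives $0\le y_{ij}\le1$. The quantity $\dot w_{ij}+Sw_{ij}$ is a convex combination of $S$ and $\dot y_{ij}+Sy_{ij}$. Finally, $w_{ij}-y_{ij}=w_{ij}(0)(1-y_{ij})$. ∎

## 3 Model Analysis

We first show that a slow overlay can imitate a network that is rewired instantaneously. This gives control over a finite time, which we then extend to exact convergence by feedback.

### 3.1 Controllability

**Definition 3.1.** Let $G\subset\Lambda$ and $m,\lambda\ge1$. A *plan* for $G$ on $[0,T]$, of width $m$ and accuracy $1/\lambda$, assigns to each $i\in G$ a $2$-Lipschitz path $\xi_i:[0,T]\to[-1,1]$ and a measurable probability vector $P_i(t)$. The vectors $P_i$ are supported on $G$ and have entries at most $1/m$, and

$$|\xi_i(0)-x_i(0)|\le\frac1\lambda,\qquad\Big|\dot\xi_i-\sum_{j\in G}P_{ij}\,\psi(\xi_j-\xi_i)\Big|\le\frac1\lambda\quad\text{almost everywhere.}\tag{5}$$

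We say that $i$ *listens to* a group when $P_i$ is uniform on that group. The vectors $P_i$ may jump arbitrarily in time.

**Lemma 3.1.** *Given a plan and a number $k>0$, put*

$$y_i(t)=k\lambda\int_0^te^{\lambda s}P_i(s)\,ds\quad(i\in G),\qquad y_i=0\quad(i\notin G).\tag{6}$$

*a) If $S\le1$ and $mS\ge2k\lambda e^{\lambda T}$, then $y$ is an overlay on $[0,T]$.*

*b) Let $w(t)$ be any measurable network with $\|w_i-y_i\|\le k$ for $i\in G$. Then the solution of (1a) satisfies $|x_i(t)-\xi_i(t)|\le C_T/\lambda$ for $i\in G$ and $t\le T$, where $C_T=(9+T+4LT)e^{2LT}$.*

*Proof.* Part a) follows from $0\le\dot y_{ij}\le k\lambda e^{\lambda T}/m$ and $0\le y_{ij}\le ke^{\lambda T}/m$.

For b), fix $i\in G$ and let $R_i=y_i/(ke^{\lambda t})$. Then

$$\dot R_i=\lambda(P_i-R_i),\qquad R_i(0)=0,\qquad\|R_i\|=1-e^{-\lambda t}.$$

The vector $v=w_i/(ke^{\lambda t})$ satisfies $\|v-R_i\|\le e^{-\lambda t}$, and so $\|q_i-v\|=|1-\|v\||\le2e^{-\lambda t}$. Hence $\|q_i-R_i\|\le3e^{-\lambda t}$. With $\psi_{ij}=\psi(\xi_j-\xi_i)$ we have

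$$\begin{aligned}\dot x_i-\dot\xi_i={}&\sum_{j\in G}R_{ij}\big(\psi(x_j-x_i)-\psi_{ij}\big)+\sum_{j\in\Lambda}(q_{ij}-R_{ij})\,\psi(x_j-x_i)\\&-\frac1\lambda\sum_{j\in G}\dot R_{ij}\psi_{ij}+\Big(\sum_{j\in G}P_{ij}\psi_{ij}-\dot\xi_i\Big).\end{aligned}$$

Let $\Delta=\max_{i\in G}|x_i-\xi_i|$. In modulus, the first term is at most $2L\Delta$, and the integrals of the second and fourth are at most $6/\lambda$ and $T/\lambda$. Since $\psi_{ij}$ is $4L$-Lipschitz in time, integration by parts bounds the integral of the third by $(2+4LT)/\lambda$. Therefore

$$\Delta(t)\le\frac{9+T+4LT}\lambda+2L\int_0^t\Delta(s)\,ds,$$

and Grönwall's inequality completes the proof. ∎

We now consider a sequence of systems with $N\to\infty$. The initial opinions, the initial network and the speed $S>0$ may all depend on $N$.

**Assumption 2.** The measures $N^{-1}\sum_i\delta_{x_i(0)}$ converge weakly to a probability measure $\mu$ with support $[-1,1]$.

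Let $\Psi(s)=\max_{[0,s]}\psi$. An absolutely continuous path $\xi:[0,T]\to[-1,1]$ is called *feasible* if

$$-\Psi(1+\xi)\le\dot\xi\le\Psi(1-\xi).\tag{7}$$

The two bounds are the minimum and maximum of $\psi(c-\xi)$ over $c\in[-1,1]$. Every opinion trajectory is therefore feasible, however quickly the network changes.

**Definition 3.2.** The sequence is *fully controllable* on $[0,T]$ if

$$\sup_{\xi}\ \inf_u\ \frac1N\sum_i\max_{t\le T}|x_i(t)-\xi_i(t)|\longrightarrow0,$$

where the supremum is over all families of feasible paths with $\xi_i(0)=x_i(0)$.

Given enough time, such a population can be approximately united, polarised along any chosen division, or made to reverse the order of its opinions.

**Theorem 3.1.** *Let Assumption 2 hold and fix $T>0$. The sequence is fully controllable on $[0,T]$ if and only if*

$$\frac1N\,\#\{i:k_i(0)>\eta NS\}\longrightarrow0\qquad\text{for every }\eta>0.\tag{8}$$

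*Proof.* For sufficiency we hold a small part of the population on a fine grid of opinions and use it to guide the rest. The cases $S\le1$ and $S>1$ are treated in Steps 1 and 2. Step 3 proves necessity.

**Step 1:** Assume (8) and $S\le1$, and fix $\lambda\ge1$. Divide $[-1,1]$ into $M$ equal cells of length at most $1/(2L\lambda)$, with midpoints $c_l$. By Assumption 2 there is $\nu\in(0,1/(M\lambda)]$ such that, for large $N$, every cell contains at least $2\nu N$ individuals. Put $m=\lfloor\nu N\rfloor$ and take any $k$ with

$$2k\lambda e^{\lambda T}\le mS,\qquad\#\{i:k_i(0)>k\}\le\nu N.\tag{9}$$

By (8), such a $k$ exists for large $N$. Let $G=\{i:k_i(0)\le k\}$.

In cell $l$ choose a group of $m$ members of $G$, called guides. Replace their prescribed paths by the constant $c_l$, and let them listen to their own group.

For any other $i\in G$, the minimum and maximum of $\psi(c_l-\xi_i(t))$ over $l$ are within $1/\lambda$ of the bounds in (7). Take the first minimising group and the first maximising group. Let $P_i(t)$ be the mixture of their uniform distributions whose velocity is closest to $\dot\xi_i(t)$.

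This is a plan for $G$ of width $m$ and accuracy $1/\lambda$. By Proposition 2.1 and Lemma 3.1, it can be followed to within $C_T/\lambda$. The guides and the individuals outside $G$ number at most $2N/\lambda$. The mean error in Definition 3.2 is thus at most $(C_T+4)/\lambda$ for large $N$, uniformly in $\xi$, and $\lambda$ is arbitrary.

**Step 2:** Assume (8) and $S>1$. Set every control to $-1$ until time $\tau=1/(4\lambda)$. Opinions move by at most $1/(2\lambda)$, and

$$k_i(\tau)\le1+k_i(0)e^{-S\tau}\le1+\frac{k_i(0)}{S\tau}.$$

So $w(\tau)$ satisfies (8) with speed $1$. Repeat Step 1 from time $\tau$ at speed $1$, still assigning individuals to cells by their opinions at time $0$. The first condition in (5) continues to hold, and the delay adds at most $1/\lambda$ to the error.

**Step 3:** If (8) fails, there is $\eta>0$ such that, along a subsequence, at least $\eta N$ individuals have $k_i(0)>\eta NS$. Fix one of them. As $|\dot w_{ij}|\le S$, (3) gives $\|q_i(t)-q_i(0)\|\le2t/\eta$. With $K=2/\eta+2L$ it follows that $|\dot x_i(t)-\dot x_i(0)|\le2Kt$, and hence

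$$|x_i(t)-x_i(0)-t\dot x_i(0)|\le Kt^2 .$$

Let $v=\Psi(1/2)\in(0,1/2]$ and $t_0=\min\{T,1,v/(4K)\}$. Consider two feasible paths from $x_i(0)$. One is constant. The other moves at speed $v$ until time $t_0$, upwards if $x_i(0)\le0$ and downwards otherwise, and then stops.

One of their initial velocities differs from $\dot x_i(0)$ by at least $v/2$. Since $\dot x_i(0)$ does not depend on the control, we may prescribe that path. Every control misses it at time $t_0$ by at least $vt_0/4$. Doing this for each such individual gives a mean error of at least $\eta vt_0/4$. ∎

By Markov's inequality, (8) holds whenever $S$ is much larger than the edge density $\bar k/N$.

### 3.2 Feedback control

Theorem 3.1 allows a small error and a small set of exceptions. Exact consensus allows neither, and the target must remain inside the shrinking range of opinions for all time. We work with a fixed population and a quantitative version of the chain condition in [5].

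**Definition 3.3.** Let $I$ be a closed interval. An opinion profile is an *$r$-chain of thickness $n$ over $I$* if every opinion is within distance $r$ of $I$, and every closed interval of length $r$ that meets $I$ contains the opinions of at least $n$ individuals.

This forces $I\subset[-1,1]$. We write $I_s$ for the closed interval obtained by shortening $I$ by $s$ at each end.

**Assumption 3.** For some $0<r<r^*$, $\delta>0$ and $n\in\mathbb N$, the initial opinions and the targets $x_1^*,\dots,x_N^*$ satisfy the following.

a) $x(0)$ is an $r$-chain of thickness $n$ over $I$, and every $x_i^*$ lies in $I_\delta$.

b) Each target value is shared by at least $n$ individuals.

c) If $x_i^*\ne x_j^*$, then $\phi(s)=0$ for all $s\in[0,2]$ within $\delta$ of $|x_i^*-x_j^*|$.

For a consensus target, b) and c) follow from a). For several clusters, the membership of each cluster can be chosen without regard to initial opinions.

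**Theorem 3.2.** *There is $C=C(\phi,r,\delta)$ with the following property. Let Assumption 3 hold, let $k\ge k_{\max}$, and suppose that*

$$S\le1,\qquad nS\ge Ck.$$

*Then there is a control such that:*

*a) $|x_i(t)-x_i^*|\le Ce^{-\phi(0)t/4}$ for all $i\in\Lambda$ and $t\ge0$.*

*b) $u_{ij}=0$ unless $j$ lies in a fixed set of at most $n$ individuals, and*

$$0\le w_{ij}(t)-w_{ij}(0)\le C\,\frac kn\,\min\{t,1/S\}.$$

*c) The weights have the form (4), with $y(t)$ given by a rule that depends on the network only through $k$. The rule observes $x(0)$ and, up to time $t$, two averages of opinions for each target value. With the same rule, a) remains true if $w(0)$ in (4) is replaced by any measurable time-dependent network with in-degrees at most $k$.*

In c) the future dynamics cannot be known to the controller, so no such knowledge is required. The weight of an edge is used only to convert the desired change of that edge into a value of $u_{ij}$.

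We first describe the feedback for one group $G$ with a common target $z$. Split $G$ into two sides $G_-$ and $G_+$, and choose $A\subset G_-$ and $B\subset G_+$, each of size $m$. Let $U_A,U_B$ be the uniform probability vectors on these sets, and let $a(t),b(t)$ be their mean opinions. Define

$$g=b-a,\qquad\theta=\frac{2z-a-b}{g},\qquad\kappa=\frac{\phi(0)}2,\qquad\zeta(t)=\frac{1-e^{-St}}S .$$

When $g>0$, the target lies between $a$ and $b$ exactly when $|\theta|\le1$. A parameter $\sigma$ sets how strongly each side is drawn to the other:

$$Q_i(\sigma)=\begin{cases}U_A+\frac{1+\sigma}4(U_B-U_A),&i\in G_-,\\[2pt]U_B+\frac{1-\sigma}4(U_A-U_B),&i\in G_+.\end{cases}$$

For a small constant $h$, the feedback is

$$y_i(t)=h^{-2}k\,\zeta(t)\,Q_i(\sigma(t)),\qquad\dot\sigma=\kappa(4\theta-3\sigma),\qquad\sigma(0)=0.\tag{10}$$

**Proposition 3.1.** *There is $h\in(0,1/8]$, depending only on $\phi$, such that the following holds. Let $S\le1$, $mS\ge h^{-2}k$ and $0<d\le h/3$. Suppose that $|x_i(0)-(z\pm d)|\le hd/2$ for $i\in G_\pm$. Suppose also that, for as long as the solution is defined, every $i\in G$ satisfies*

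$$\|w_i-y_i\|\le k,\qquad\phi(|x_j-x_i|)=0\quad\text{for all }j\notin G.$$

*Then $g$ is bounded away from zero on bounded time intervals, $|\sigma|\le1/8$, the rows (10) satisfy Definition 2.2, and $|x_i(t)-z|\le e^{-\kappa t/2}$ for $i\in G$.*

*Proof.* The controller can change $\sigma$ only at a rate of order $1/\zeta$. We show that the corrections required decay at least as quickly.

For $i,j$ on the same side, put $\omega_{ij}=(x_i-x_j)/g$. Let $Z$ be the largest of $|\theta|$, $|\sigma|$ and the $|\omega_{ij}|$. Initially $g\ge d$ and $Z\le h$. The diameter $D$ of the opinions in $G$ is non-increasing, so $g\le D\le3d\le h$. We work on the maximal time interval on which $g>0$ and $(1+\zeta)Z<1/4$. There each $Q_i(\sigma)$ is a probability vector, and $D\le g+2Zg\le2g$.

**Step 1:** By (3), $\|q_i-Q_i\|\le2\rho$, where $\rho=\min\{1,h^2/\zeta\}$. Also $|\psi(x_j-x_i)|\le D$ for $i\in G$ and all $j\in\Lambda$. Hence

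$$\dot x_i=2\kappa\Big(\sum_jQ_{ij}x_j-x_i\Big)+e_i,\qquad|e_i|\le2\rho D+L_\phi D^2\le\epsilon g,$$

where $\epsilon=4\rho+4L_\phi g$. If $e_A$ and $e_B$ are the averages of $e_i$ over $A$ and $B$, then

$$\dot a=\tfrac\kappa2(1+\sigma)g+e_A,\qquad\dot b=-\tfrac\kappa2(1-\sigma)g+e_B.$$

Differentiating $g$, $\theta$ and $\omega_{ij}$, and using $Z\le1$, we obtain

$$|\dot g+\kappa g|\le2\epsilon g,\qquad|\dot\theta-\kappa(\theta-\sigma)|\le2\epsilon,\qquad|\dot\omega_{ij}+\kappa\omega_{ij}|\le4\epsilon.\tag{11}$$

As $\epsilon$ is bounded, $g$ cannot approach zero in finite time.

**Step 2:** Since $S\le1$, we have $t/(1+t)\le1-e^{-t}\le\zeta(t)\le t$. It follows that

$$(1+\zeta)\rho\le\rho+h^2\le2h+\mathbf 1_{[0,h]}(t).$$

Thus $\int_0^t2\epsilon\le8h+(16+8L_\phi)ht$. For small $h$, (11) then gives $g(t)\le2he^{-\kappa t/2}$. The function $\Gamma(t)=(1+t)e^{-\kappa t/2}$ is bounded and integrable, so

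$$(1+\zeta)\epsilon\le C_1h+4\cdot\mathbf 1_{[0,h]}(t),\tag{12}$$

with $C_1$ depending only on $\phi$.

**Step 3:** The linear part of the system for $(\theta,\sigma)$ has matrix $\kappa(H-\mathrm{Id})$, where

$$H=\begin{pmatrix}2&-1\\4&-2\end{pmatrix},\qquad H^2=0.$$

In the maximum norm, its exponential at time $t$ is bounded by $(1+6\kappa t)e^{-\kappa t}\le5e^{-\kappa t/2}$. Variation of constants in (10) and (11) gives

$$Z(t)\le5he^{-\kappa t/2}+10\int_0^te^{-\kappa(t-s)/2}\epsilon(s)\,ds.$$

Because $0\le\dot\zeta\le1$, we have $1+\zeta(t)\le(1+t-s)(1+\zeta(s))$ for $s\le t$. With (12), this yields

$$(1+\zeta(t))Z(t)\le5h\,\Gamma(t)+10\int_0^t\Gamma(t-s)\big(C_1h+4\cdot\mathbf 1_{[0,h]}(s)\big)\,ds\le C_2h,$$

where $C_2$ depends only on $\phi$. Choose $h$ with $C_2h\le1/8$. Then neither condition defining our time interval can fail. Since $z\in[a,b]$,

$$|x_i-z|\le D\le2g\le e^{-\kappa t/2}.$$

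Finally, $Q_i$ is affine and $\dot\zeta+S\zeta=1$, so

$$\dot y_i+Sy_i=h^{-2}k\,Q_i(\sigma+\zeta\dot\sigma).$$

As $\kappa\le1/2$, we have $|\sigma+\zeta\dot\sigma|\le\frac72(1+\zeta)Z\le1$. The entries on the right therefore lie in $[0,h^{-2}k/m]\subset[0,S]$. ∎

*Proof of Theorem 3.2.* We use a plan to gather each individual beside their target, and then apply (10) to each cluster.

**Step 1:** Take $h$ from Proposition 3.1 and fix $0<d\le\min\{h/3,\delta/6\}$ with $r+4d<r^*$. Let $T$ be the time in Lemma A.1, which depends only on $\phi$, $r$ and $d$. Fix an integer $\lambda\ge2C_T/(hd)$ and put $m=\lfloor n/(4\lambda)\rfloor$. We have $n\ge Ck/S\ge C$. So, if $C$ is large enough,

$$m\ge\frac n{8\lambda},\qquad mS\ge(2\lambda+h^{-2})\,ke^{\lambda T}.$$

Apply Lemma 3.1 to the plan from Lemma A.1. Call the resulting overlay $y^{(1)}$, and define the weights on $[0,T]$ by (4). At time $T$, each opinion is within $hd/2$ of $\xi_i(T)\in\{x_i^*-d,x_i^*+d\}$. All in-degrees are at most $k+k(e^{\lambda T}-1)=ke^{\lambda T}$.

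**Step 2:** Regard $w(T)$ as a new initial network and restart the clock. For each target value $z$, let $G_\pm$ consist of the individuals with target $z$ and $\xi_i(T)=z\pm d$. Use (10) with the groups $A_z,B_z$ from Lemma A.1 and with $ke^{\lambda T}$ in place of $k$. Call the resulting matrix $y^{(2)}$, and again use (4).

Different clusters do not interact while $\max_i|x_i-x_i^*|\le\delta/2$, by Assumption 3c). During that time their ranges cannot expand. The maximum starts below $2d\le\delta/3$, so it stays below $\delta/3$. Proposition 3.1 therefore applies to every cluster.

The closed-loop equations are locally Lipschitz in the state while each $g$ is positive and each $|\sigma|$ is less than $1$. The estimates of Proposition 3.1 thus give a global solution, and they prove a).

**Step 3:** Only edges to the guides of Lemma A.1 are changed, and there are at most $n$ guides. Up to time $t$, the two overlays increase any weight by at most

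$$\frac{k\lambda e^{\lambda T}}m\min\{t,T\}+\frac{h^{-2}ke^{\lambda T}}m\min\{t,1/S\}.$$

Since $S\le1$, this proves b).

After time $T$ the weights have the form (4), relative to the original network, with

$$1-y_{ij}(t)=\big(1-y^{(1)}_{ij}(T)\big)\big(1-y^{(2)}_{ij}(t-T)\big).$$

The network entered the estimates for opinions only through $\|w_i-y_i^{(1)}\|\le k$ in Step 1 and $\|w_i-y_i^{(2)}\|\le ke^{\lambda T}$ in Step 2. Both bounds hold when $w(0)$ is replaced by a time-dependent network with in-degrees at most $k$. This proves c). ∎

**Remark 3.1.** Assumption 3 remains true when $n$ is decreased. Taking $n=\lceil Ck/S\rceil$ gives a number of guides that is independent of $N$. At the other extreme, if $n$ is proportional to $N$ and $S=1$, then no weight ever changes by more than $O(k/N)$.

### 3.3 The critical speed

In this section the initial opinions are drawn independently from a measure $\mu$ with support $[-1,1]$, and the networks form an arbitrary given sequence. An event holds *with high probability* if its probability tends to $1$ as $N\to\infty$.

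The uncontrolled mean-field flow is defined by

$$\partial_tX(t,x)=\int\psi\big(X(t,x')-X(t,x)\big)\,\mu(dx'),\qquad X(0,x)=x.$$

If $\psi$ is extended by constants outside $[-2,2]$, this is a Lipschitz equation in $C([-1,1])$ and has a unique solution. As the flow of a scalar equation, $X(t,\cdot)$ is increasing. Hence $X(t,1)$ is non-increasing in $t$ and $X(t,-1)$ is non-decreasing. The range that survives without control is

$$\Omega=\Big[\lim_{t\to\infty}X(t,-1),\ \lim_{t\to\infty}X(t,1)\Big].$$

Both ends move strictly inwards at $t=0$, so $\Omega\subset(-1,1)$. The mean $\bar x$ of $\mu$ is conserved because $\psi$ is odd. If $\phi>0$ on $[0,2]$, then $\partial_tX(t,1)\le-(\min\phi)(X(t,1)-\bar x)$, and similarly at the lower end. In that case $\Omega=\{\bar x\}$.

**Theorem 3.3.** *Fix $x^*\in(-1,1)$. There are $c,C>0$, depending only on $\phi$, $\mu$ and $x^*$, such that the following hold with high probability, for all $S>0$ and $1\le n\le N$.*

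*a) If $S\le1$ and $nS\ge Ck_{\max}$, then an $n$-sparse control reaches consensus at $x^*$.*

*b) If $NS\ge C\min\{k_{\max},\ \bar k\log(eN/\bar k)\}$, then some control reaches consensus at $x^*$.*

*c) Suppose that $k_{\min}/\log N\to\infty$ and $x^*\notin\Omega$. If $nS\le ck_{\min}$, then no $n$-sparse control reaches consensus at $x^*$.*

*Proof.* Steps 1 and 2 reduce a) and b) to Theorem 3.2. Step 3 shows that a weaker control leaves every individual close to the mean-field flow until the target is lost.

**Step 1:** Choose $0<\delta<r^*$ with $|x^*|\le1-2\delta$, and let $I=[-1+\delta,1-\delta]$. Divide $[-1,1]$ into equal cells of length at most $\delta/4$. For some $\nu\in(0,1/2]$, with high probability every cell contains at least $2\nu N$ individuals.

An interval of length $\delta$ that meets $I$ lies in $[-1,1]$, and its middle half contains a cell. Thus the profile is a $\delta$-chain of thickness $\lceil\nu N\rceil$ over $I$ at any time when

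$$\text{every cell has at least }\nu N\text{ individuals within }\delta/4\text{ of it.}\tag{13}$$

Let $C_0=C(\phi,\delta,\delta)\ge1$ be the constant in Theorem 3.2. Applying that theorem with thickness $\lceil\nu n\rceil\le n$ proves a).

Now suppose that $NS\ge Ck_{\max}$. If $S\le1$, use a). If $S>1$, set all controls to $-1$ until time $\delta/8$. Then (13) still holds, and in-degrees are at most

$$1+\frac{8k_{\max}}{S\delta}\le1+\frac{8N}{C\delta}\le\frac{\nu N}{C_0}$$

for large $C$ and $N$. Theorem 3.2 applies from this time at speed $1$.

**Step 2:** Put $p=\bar k/N$ and suppose that $S\ge Cp\log(e/p)$. Let $p_0=\nu/(3C_0)$. If $p\ge p_0$, then $NS\ge Cp_0k_{\max}$, and Step 1 applies once $C$ is enlarged. So assume that $p<p_0$.

At most $\nu N$ individuals have $k_i(0)>\bar k/\nu$. In each cell, the remaining individuals form a group of size at least $\nu N$. For $i\ne j$, set

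$$w_{ij}(t)=\begin{cases}e^{-St}\big(w_{ij}(0)+St\big),&i,j\text{ in the same group},\\e^{-St}w_{ij}(0),&\text{otherwise}.\end{cases}$$

These weights satisfy (2). A member of a group gives total weight at least $\nu NSte^{-St}$ to that group, and at most $e^{-St}\bar k/\nu$ to everyone else. Each end of the group's range therefore moves outwards at speed at most $2p/(p+\nu^2St)$. By time $\tau=2S^{-1}\log(1/p)$ it has moved outwards by at most

$$\frac{2p}{\nu^2S}\log\Big(1+\frac{2\nu^2}p\log\frac1p\Big)\le\frac{4p}{\nu^2S}\log\frac ep\le\frac4{\nu^2C}.$$

So (13) holds at time $\tau$ if $C$ is large. At that time each off-diagonal weight is at most $p^2(1+2\log(1/p))\le2p$, and every in-degree is at most $3\bar k$. If $C\ge1/p_0$, then $\nu N\min\{S,1\}\ge3C_0\bar k$. Theorem 3.2 at speed $\min\{S,1\}$ now completes b).

**Step 3:** By symmetry assume that $x^*>\max\Omega$, and fix $T$ with $X(T,1)<x^*$. Put $\xi_i(t)=X(t,x_i(0))$ and

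$$E_i(t)=\sum_jq_{ij}(0)\big(\psi(\xi_j-\xi_i)-\dot\xi_i\big).$$

Given $x_i(0)$, the variables $\psi(\xi_j-\xi_i)$ for $j\ne i$ are independent, lie in $[-2,2]$ and have mean $\dot\xi_i$. The term $j=i$ has modulus at most $2/k_{\min}$, and $\sum_jq_{ij}(0)^2\le1/k_{\min}$.

Hoeffding's inequality [13] states that a sum of independent variables with ranges of lengths $l_j$ deviates from its mean by at least $\eta$ with probability at most $2\exp(-2\eta^2/\sum l_j^2)$. Hence

$$\mathbb P\big(|E_i(t)|\ge\eta+2/k_{\min}\big)\le2e^{-\eta^2k_{\min}/8}.$$

Each $E_i$ is $8L$-Lipschitz in time. A union bound over $i$ and over a finite grid of times shows that $E=\max_{i,\,t\le T}|E_i(t)|$ tends to $0$ in probability. Note that $E$ does not depend on the control.

For any $n$-sparse control with $nS\le ck_{\min}$, (3) gives $\|q_i(t)-q_i(0)\|\le2ct$. Grönwall's inequality then yields

$$\max_i|x_i(T)-\xi_i(T)|\le(E+4cT)\,Te^{2LT}.$$

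For small $c$, this is less than $x^*-X(T,1)$ with high probability. All opinions are then below $x^*$ at time $T$. As the largest opinion cannot increase, consensus at $x^*$ is impossible. ∎

Let $S_c$ be the infimum of the speeds at which consensus at $x^*$ can be reached. Suppose that all in-degrees are of a common order $k\gg\log N$ and that $x^*\in(-1,1)\setminus\Omega$. Parts b) and c), with $n=N$, give

$$S_c\asymp\frac kN\qquad\text{with high probability,}$$

whatever the structure of the network. At a speed $Ck_{\max}/N\le S\le1$, parts a) and c) show that the least possible sparsity $n$ is of order $k/S$.

In particular, $S_c\asymp p$ for these targets on Erdős–Rényi networks with edge probability $p\gg N^{-1}\log N$. For the networks with $p=5/N$ simulated in [5], part b) gives $S_c=O(N^{-1}\log N)$.

### 3.4 Optimal control

Fix $T,\beta>0$ and $x^*\in(-1,1)$. The cost functional studied numerically in [5] is

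$$\mathcal C(u)=\int_0^T\Big(\alpha\sum_{i,j}u_{ij}^2+\beta\sum_i(x_i-x^*)^2\Big)\,dt,$$

where we allow $\alpha>0$ to depend on $N$. Let $\xi_i^*$ be the path that starts at $x_i(0)$, moves towards $x^*$ at the greatest speed permitted by (7), and stops on arrival. Put

$$\mathcal C^*=\beta\sum_i\int_0^T(\xi_i^*-x^*)^2\,dt.$$

**Proposition 3.2.** *Let Assumption 2 hold, with $S\le1$, $\bar k/(NS)\to0$ and $\alpha\bar k/S\to0$. Then $\inf_u\mathcal C(u)=\mathcal C^*+o(N)$. For any controls whose cost is within $o(N)$ of the infimum,*

$$\frac1N\sum_i\int_0^T(x_i-\xi_i^*)^2\,dt\longrightarrow0.$$

*Proof.* Every trajectory satisfies (7), and $\Psi$ is Lipschitz. By comparison, $\xi_i^*(t)$ always lies between $x_i(t)$ and $x^*$. Therefore

$$\mathcal C(u)\ge\mathcal C^*+\beta\sum_i\int_0^T(x_i-\xi_i^*)^2\,dt,$$

and it suffices to find controls of cost $\mathcal C^*+o(N)$.

Apply Step 1 of Theorem 3.1 to the paths $\xi_i^*$ with $k=\bar k/\nu$, which satisfies (9) for large $N$. The opinion cost is at most $\mathcal C^*+4\beta TN(C_T+4)/\lambda$.

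The controls are non-negative, and vanish for $i\notin G$. If $w_{ij}\le1/4$, then (1b) gives $u_{ij}^2\le4\dot w_{ij}/S$. Otherwise $u_{ij}^2\le4w_{ij}$. Since $k_i(t)\le ke^{\lambda T}$ for $i\in G$, the control cost is at most

$$4\alpha Nke^{\lambda T}(S^{-1}+T),$$

which is $o(N)$ for fixed $\lambda$. Let $N\to\infty$ and then $\lambda\to\infty$. ∎

The paths $\xi_i^*$ do not cross. To attain their speed, an individual below the target must put their normalised weight on opinions that maximise $\psi(x_j-x_i)$. Under bounded confidence, and away from the ends of $[-1,1]$, these lie at fixed distances above $x_i$. This agrees with the rare crossings and the stripe of positive controls seen in [5], although Proposition 3.2 concerns the opinions and not the controls themselves.

## 4 Conclusion

When initial opinions are well spread, the power of network control is governed by the ratio of $NS$ to the in-degree. If this ratio diverges for almost all individuals, slow control can approximate any feasible family of paths. If it exceeds a large constant for all individuals, exact consensus is possible. On sparse networks this can be done without weakening the initial ties or predicting the future.

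Several questions remain. Theorem 3.3 gives no lower bound for targets inside $\Omega$, where bounded confidence may allow still slower controls. Its two bounds also need not match when in-degrees are very unequal. Our feedback uses the initial opinions and a clock, and we do not know whether a time-independent rule of the form $u_{ij}=U(x_i,x_j)$ can succeed at the same speed. Finally, it would be useful to find the limit of $NS_c/k$ on random networks, if it exists, since the constants obtained here are too large to guide simulations of small populations.

## A Proofs

**Lemma A.1.** *Let Assumption 3 hold, and let $0<d\le\delta/6$ with $r+4d<r^*$. Put*

$$v=\min_{[d,\,r+4d]}\psi>0,\qquad T=6/v.$$

*Let $\lambda\ge1/d$ be an integer with $m=\lfloor n/(4\lambda)\rfloor\ge1$. Then there is a plan for $\Lambda$ on $[0,T]$, of width $m$ and accuracy $1/\lambda$, with $\xi_i(T)\in\{x_i^*-d,x_i^*+d\}$ for every $i$.*

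*All the vectors $P_i(t)$ are supported on a fixed set of at most $n$ guides. For each target value $z$, the guides include groups $A_z$ and $B_z$, each of $m$ individuals with target $z$, whose paths end at $z-d$ and $z+d$ respectively.*

*Proof.* A first set of guides moves the rest of the population, and a second set then moves the first. The paths will satisfy the differential equation in (5) exactly.

**Step 1:** Write $I=[I^-,I^+]$ and $J=[I^--r,I^++r]\cap[-1,1]$. We say that a finite set $\mathcal K\subset[-1,1]$ *serves* $I_s$ if both of the following hold:

- for every $\xi\in J$ with $\xi\le I^+-s$, there is a point of $\mathcal K$ in $\xi+[d,r+4d]$;
- for every $\xi\in J$ with $\xi\ge I^-+s$, there is a point of $\mathcal K$ in $\xi-[d,r+4d]$.

Suppose that a group of $m$ individuals rests at each point of such a set, listening to itself. Then any other individual in $J$ can be taken to any point of $I_s$ within time $2/v$, and held there.

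Indeed, to move upwards the individual listens to a group maximising $\psi(c-\xi)$ over $c\in\mathcal K$. This maximum is Lipschitz in $\xi$, and is at least $v$ until the destination is reached. Downward motion is symmetric. At the destination both a positive and a negative velocity are available, and a mixture of the two groups gives velocity zero.

**Step 2:** We choose the guides. Divide $[-1,1]$ into $2\lambda$ cells of length $1/\lambda\le d$. From each cell containing at least $m$ individuals, choose a group of $m$ *first guides*. Start all paths in this group at the opinion of one of its members, and let $\mathcal K_1$ be the set of these starting points. Every other path starts at $x_i(0)$.

If $\xi\in J$ and $\xi\le I^+-2d$, then $\xi+[2d,2d+r]$ meets $I$. This interval contains at least $n$ opinions, of which at least $n/(2\lambda)\ge m$ lie in one cell. Hence $\mathcal K_1$ meets $\xi+[d,r+3d]$. Together with the symmetric statement, this shows that $\mathcal K_1$ serves $I_{2d}$.

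Next fix one target value $z_0$, and let

$$\mathcal K_2=(z_0+d+2d\,\mathbb Z)\cap I_{2d}.$$

This set contains $z_0\pm d$ and has at most $1/d$ points. Its extreme points are within $4d$ of the ends of $I$. For $\xi\in J$ with $\xi\le I^+-5d$, the first point of $\mathcal K_2$ at or above $\xi+d$ therefore exists, and is at most

$$\max\{\xi+3d,\ I^-+4d\}\le\xi+r+4d.$$

By symmetry, $\mathcal K_2$ serves $I_{5d}$.

For each target value $z$, choose groups $A_z$ and $B_z$ of $m$ individuals with target $z$. For each point of $\mathcal K_2$ other than $z_0\pm d$, choose a group of $m$ *second guides* with target $z_0$.

Since $\phi(0)>0$, Assumption 3c) shows that distinct target values are more than $\delta$ apart. They lie in $I_\delta$, so there are at most $2/\delta$ of them. The total number of groups is thus at most $2\lambda+4/\delta+1/d\le4\lambda$, and the total number of guides is at most $n$. By Assumption 3b), the groups can be chosen one after another to be disjoint.

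**Step 3:** The motion has three stages, each lasting $2/v$.

In the first stage, the first guides rest. Using $\mathcal K_1$, move the second guides to their points of $\mathcal K_2$, each $B_z$ to $z+d$, and every remaining individual other than a first guide to $x_i^*-d$. In particular, $A_z$ goes to $z-d$. From then on, an individual who is not being moved rests by listening to a resting group at the same point.

In the second stage, every point of $\mathcal K_2$ is occupied by a resting group. Use these groups to move each first guide to $x_i^*-d\in I_{5d}$.

In the third stage, collect the second guides. Take those at the lowest point below $z_0-d$ that they still occupy. Let them listen to the group a distance $4d$ above until they have moved by $2d$, and repeat. Their speed is at least $v$, and in the last step they listen to $B_{z_0}$ and arrive at $z_0-d$. At the same time, bring the second guides above $z_0+d$ down to $z_0+d$ in the same way. The distance covered on either side is at most $2$, so this stage is complete within time $2/v$.

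Each $P_i(t)$ is a mixture of uniform distributions on groups of $m$ guides, so its entries are at most $1/m$. ∎
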